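# Symmetric cone linear complementarity problems with one negative eigenvalue: the dependence on the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full Nesterov–Todd step method of Kheirfam and Mahdavi-Amiri either finds an $\epsilon$-solution of a monotone linear complementarity problem over a symmetric cone of rank $r$, or excludes solutions of a prescribed size. After normalization its iteration bound is $O(rL)$, where $L=\log_2(2r/\epsilon)$. We study the same task, for rational data, when the symmetric part of the matrix has $d$ negative eigenvalues. On products of second-order cones we give an algorithm whose running time is $(rL)^{O(r+d)}$ times a fixed polynomial in the input length. Already for $d=1$ the task on these cones is W[1]-hard in $r$, and under the exponential time hypothesis (ETH) the exponent must be linear in $r$. On the cone of $r\times r$ positive semidefinite matrices, again with $d=1$, ETH excludes time $2^{O(r^{2-\gamma})}$ times a polynomial for every $\gamma>0$, and the exponent $2$ is best possible. Without any hypothesis, the solution set of such a semidefinite problem can have $2^{r^{2-o(1)}}$ connected components, against at most $2^r$ on the orthant.

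**Keywords:** Linear complementarity problem, Euclidean Jordan algebra, second-order cone, parameterized complexity.

**MSC(2010):** Primary: 90C33; Secondary: 90C60, 90C51.

## 1. Introduction

Throughout, $V$ is a Euclidean Jordan algebra of dimension $n$ and rank $r$, and $\mathcal K$ is its cone of squares. For a linear map $M$ on $V$ and $q\in V$, the symmetric cone linear complementarity problem SCLCP$(M,q)$ asks for
$$x,s\in\mathcal K,\qquad s=Mx+q,\qquad \langle x,s\rangle=0 .$$
A pair $(x,s)\in\mathcal K\times\mathcal K$ is an *$\epsilon$-solution* if $\|s-Mx-q\|\le\epsilon$ and $\langle x,s\rangle\le\epsilon$. The *interior-point condition* (IPC) holds if $x$ and $Mx+q$ lie in $\operatorname{int}\mathcal K$ for some $x$. The *index* of $M$ is the number of negative eigenvalues of $M+M^*$. Thus $M$ is monotone exactly when its index is zero.

Kheirfam and Mahdavi-Amiri [13] treat monotone problems using two numbers $\rho_p,\rho_d$ with $\rho_p\|M\|\le\rho_d$. If $x$ is measured in units of $\rho_p$ and $s$ in units of $\rho_d$, their algorithm performs the following task.

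**Task.** Given $M$ with $\|M\|\le1$, $q$ and $0<\epsilon\le\frac12$, return an $\epsilon$-solution, or report correctly that no solution satisfies
$$\|x^*\|_\infty\le1,\qquad \|s^*\|_\infty\le1. \tag{1.1}$$

Their Theorem 3.8 bounds the number of iterations by $O(rL)$, where $L:=\log_2(2r/\epsilon)$. The dimension does not appear in this bound. They motivate monotonicity by the NP-hardness of the general problem on the orthant. On the orthant, however, $r=n$, and every instance reduces to $2^r$ linear programs. NP-hardness therefore leaves open whether the result extends to non-monotone maps once the factor $r$ is replaced by $2^r$, or by some other function of the rank. We show that, under standard complexity assumptions, one negative eigenvalue rules this out.

Interior-point methods for monotone SCLCP go back to Faybusovich [10]. Chung [6] proved that the problem is NP-complete on the orthant. Pardalos and Vavasis [14] showed that quadratic programming with one negative eigenvalue is NP-hard, and Vavasis [19] approximated such programs in time polynomial in $1/\epsilon$. For parameterized hardness of quadratic problems over polyhedra, see Ari and Hildebrand [2] and the references there. In all these hardness results the number of inequalities, and with it the rank of the cone, is unbounded.

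On a product of second-order cones, SCLCP is a system of $O(r)$ quadratic conditions. The theory of Barvinok [3] and of Grigoriev and Pasechnik [11] thus decides solvability with $n^{O(r)}$ arithmetic operations. For a single second-order cone and globally uniquely solvable problems, Zhang et al. [20] reduce the dimension by approximating a resolvent. We are not aware of earlier lower bounds in terms of the rank that go beyond those inherited from the orthant.

Here we take rational data, write $N$ for the bit length of $(M,q,\epsilon)$, and prove the following.

- On products of second-order cones, the Task for maps of index $d$ takes time $(rL)^{O(r+d)}N^{O(1)}$ (Theorem 3.3). Unless FPT = W[1], no bound of this type holds independently of $d$ (Proposition 3.4).
- On the same cones, the Task for index at most one is W[1]-hard in $r$. Under ETH the exponent $O(r)$ is optimal (Theorem 4.6).
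- On the semidefinite cone, the Task takes time $2^{O(r^2\log r)}N^{O(1)}$. Under ETH it cannot be performed in time $2^{O(r^{2-\gamma})}N^{O(1)}$ for any $\gamma>0$, even for index at most one (Theorem 4.7).

The hard instances of index at most one satisfy the IPC, so monotonicity is the only hypothesis of [13] that they violate. The last result rests on the fact that a strongly monotone semidefinite problem of order $r$ can approximately evaluate a bounded arithmetic circuit with $r^{2-o(1)}$ gates. Earlier simulations of circuits, such as that of Tarasov and Vyalyi [18], use a separate block for each gate.

Section 2 collects the tools. Section 3 presents the algorithm, and Section 4 contains the constructions and the lower bounds.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebras

We refer to [9] for background. The identity is $e$, the inner product is $\langle x,y\rangle=\operatorname{Tr}(x\circ y)$, and $\|\cdot\|$ is the associated norm or operator norm. The largest absolute value of an eigenvalue of $x$ is $\|x\|_\infty$. We write $x\preceq y$ if $y-x\in\mathcal K$. The cone $\mathcal K$ is self-dual.

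The second-order cone $\mathcal L^{m+1}=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^m: x_0\ge\|\bar x\|_2\}$ has rank two, with $\langle x,s\rangle=2x^Ts$. If $x,s\in\mathcal L^{m+1}$ are orthogonal, then $s_0\bar x+x_0\bar s=0$. A *product of second-order cones* may also have half-lines among its factors. The algebra of real symmetric $r\times r$ matrices is $\mathbb S^r$.

We use the following normalization. Suppose that $\rho\ge1$ and $\|M\|\le\rho$. The substitution $x=\rho x'$, $s=\rho^2s'$ gives SCLCP$(M/\rho,q/\rho^2)$. Solutions with eigenvalues at most $\rho$ become solutions satisfying (1.1). An $\epsilon/\rho^3$-solution of the new problem gives an $\epsilon$-solution of the old one. The index and the IPC are unaffected.

### 2.2. Strongly monotone problems

A map $A$ is *$\sigma$-strongly monotone* if $\langle u,Au\rangle\ge\sigma\|u\|^2$ for all $u$, where $\sigma>0$. If $x,s,x^*,s^*\in\mathcal K$ and $\langle x^*,s^*\rangle=0$, then self-duality gives
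$$\langle x-x^*,s-s^*\rangle\le\langle x,s\rangle. \tag{2.1}$$
The next lemma is standard.

**Lemma 2.1.** *Let $A$ be $\sigma$-strongly monotone. Then SCLCP$(A,q)$ satisfies the IPC and has a unique solution $x(q)$. Moreover, $x(0)=0$ and $\|x(q)-x(q')\|\le\|q-q'\|/\sigma$. Every $\epsilon$-solution satisfies $\|x-x(q)\|\le\epsilon/\sigma+\sqrt{\epsilon/\sigma}$.*

*Proof.* The solutions are the fixed points of the map sending $x$ to the projection of $x-\alpha(Ax+q)$ onto $\mathcal K$. This map is a contraction for small $\alpha>0$. The Lipschitz bound follows from (2.1). For an $\epsilon$-solution and $u=x-x(q)$, (2.1) gives $\sigma\|u\|^2\le\epsilon+\epsilon\|u\|$, which implies the last claim. Finally, $x(q-e)+\alpha e$ is strictly feasible for small $\alpha>0$. ∎

### 2.3. Results from complexity theory

Running times count bit operations.

**Lemma 2.2.** (Basu, Pollack and Roy [4]) *Consider $p$ integer polynomials in $v$ variables, of degree at most $D$, where $D\ge2$, and with coefficients of at most $\tau$ bits. In time $(pD)^{O(v)}\tau^{O(1)}$ one can decide whether they are all positive at some point and, if so, compute a rational point with this property.*

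The *size* $\nu$ of a 3-CNF formula is its total number of variables and clauses. By [12], ETH is equivalent to the statement that, for some $\gamma_0>0$, satisfiability cannot be decided in time $O(2^{\gamma_0\nu})$. The assumption FPT ≠ W[1] says that cliques of size $\kappa$ cannot be detected in time $f(\kappa)$ times a fixed polynomial, for any computable $f$ [8].

An instance of *$k$-SUM* consists of $k$ lists of $m$ integers. The question is whether one entry can be chosen from each list so that the sum is zero. *Vector $k$-SUM* is the same question for integer vectors. We recall two known reductions.

**Lemma 2.3.** (cf. [1, 8, 15])

(i) *Detecting a clique of size $\kappa$ reduces in polynomial time to $k$-SUM with $k=\kappa(\kappa+1)/2$. It also reduces to vector $k$-SUM with entries of absolute value at most $m$.*

(ii) *For fixed $k$, satisfiability of a 3-CNF formula of size $\nu$ reduces to $k$-SUM in time $2^{O(\nu/k)}\nu^{O(1)}$, with absolute constants in the exponents.*

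*Proof.* (i) Number the vertices $1,\dots,h$, and index coordinates by ordered pairs $(i,j)$ of distinct elements of $\{1,\dots,\kappa\}$. List $i$ has one vector for each vertex $v$, with $v$ in all coordinates $(i,j)$. For $i<j$, list $\{i,j\}$ has one vector for each ordered edge $(v,v')$, with $-v$ at $(i,j)$ and $-v'$ at $(j,i)$. All other entries are zero. Pad the lists by repetition to a common length $m\ge h$. Choices with sum zero correspond to cliques. Reading the vectors as numbers in base $2h$ gives the scalar version.

(ii) The usual reduction to subset sum produces $O(\nu)$ integers with $O(\nu)$ bits. Divide them evenly into $k$ groups, list the subset sums of each group, and subtract the target from the first list. ∎

## 3. An algorithm for products of second-order cones

In this section $\mathcal K$ is a product of second-order cones, $\|M\|\le1$, and $M$ has index $d$. Put
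$$R=\sqrt r,\qquad \eta=\frac{\epsilon}{16r},\qquad \sigma=\Big(\frac{\eta}{12r}\Big)^2 .$$
We look for $x$ such that
$$x+\eta e\in\operatorname{int}\mathcal K,\quad Mx+q+\eta e\in\operatorname{int}\mathcal K,\quad \langle x+\eta e,Mx+q+\eta e\rangle<\epsilon. \tag{3.1}$$
Then $(x+\eta e,Mx+q+\eta e)$ is an $\epsilon$-solution, because its residual is $\eta(e-Me)$. As in [19], the negative directions are treated as parameters. We then approximate a resolvent, as in [20], but in several variables.

### 3.1. The perturbed problem

Let $H_0:V\to\mathbb R^d$ give the coordinates along orthonormal eigenvectors for the negative eigenvalues of $M+M^*$. Such eigenvectors can be approximated in polynomial time, so we can compute a rational $H$ with $\|H-H_0\|\le\sigma/2$. Define $A=M+2H^*H+2\sigma I$. Since $\langle u,Mu\rangle\ge-\|H_0u\|^2\ge-\|Hu\|^2-\sigma\|u\|^2$, we have
$$\langle u,Au\rangle\ge\|Hu\|^2+\sigma\|u\|^2,\qquad \|H\|\le2,\qquad\|A\|\le10 .$$

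**Lemma 3.1.** *Let $(x^*,s^*)$ be a solution satisfying (1.1), put $t=Hx^*$, and let $(x',s')$ solve SCLCP$(A,q-2H^*t)$. Then $\|x'\|\le3R$ and $\|s'\|\le4R$. Every $x$ with $\|x-x'\|\le\sqrt\sigma R$ satisfies (3.1).*

*Proof.* Let $u=x'-x^*$. Then $s'-s^*=Au+2\sigma x^*$, and (2.1) gives
$$\|Hu\|^2+\sigma\|u\|^2\le2\sigma R\|u\| .$$
Hence $\|u\|\le2R$ and $\|Hu\|\le\sqrt\sigma R$. It follows that $\|x'\|\le3R$ and
$$\|s'-Mx'-q\|=\|2H^*Hu+2\sigma x'\|\le10\sqrt\sigma R .$$
Since $Mx'+q=s^*+Mu$, we also get $\|s'\|\le4R$.

For $x$ as in the statement, both $\|x-x'\|$ and $\|Mx+q-s'\|$ are at most $11\sqrt\sigma R<\eta$. This proves the two inclusions in (3.1). It also gives $x+\eta e\preceq x'+2\eta e$ and $Mx+q+\eta e\preceq s'+2\eta e$. The inner product in (3.1) is therefore at most
$$2\eta\operatorname{Tr}(x'+s')+4\eta^2r\le14\eta r+4\eta^2r<\epsilon. \qquad ∎$$

### 3.2. Reducing the number of variables

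Write $V=V_0\oplus V_1$, where $V_0$ is spanned by the identities of the factors and $V_1=V_0^\perp$. Let $\Pi_j$ be the orthogonal projector onto the component $\bar x$ of the $j$-th second-order factor. Then $\Pi=\sum_j\Pi_j$ projects onto $V_1$. On $V_1$ define
$$\bar A=\Pi A|_{V_1},\qquad C=(I-\bar A)(I+\bar A)^{-1},\qquad \Theta=\sum_j\theta_j\Pi_j .$$
We have $\|(I-\bar A)u\|^2=\|(I+\bar A)u\|^2-4\langle u,\bar Au\rangle$ and $\|I+\bar A\|\le11$. Hence $\|C\|\le1-2\gamma$ with $\gamma=\sigma/121$.

Let $J=\lceil\log_2(1/\gamma)\rceil$. Cover $[-1,1]$ by the intervals $\pm[1-2^{-i},1-2^{-i-1}]$, $0\le i<J$, and $\pm[1-2^{-J},1]$. A *box* is a product of such intervals, one for each $\theta_j$.

Let $D=\lceil\log_2(68/(\gamma\sqrt\sigma))\rceil$, and note that $J,D=O(L)$. For a box whose center corresponds to $\Theta^0$, put $Q=(I+\Theta^0C)^{-1}$. For $y\in V_0$ and $t\in\mathbb R^d$, put $g=\Pi(Ay+q-2H^*t)$ and
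$$x(\theta,y,t)=y+(I+\bar A)^{-1}\sum_{l=0}^{D}\big(-Q(\Theta-\Theta^0)C\big)^lQ\,(\Theta-I)g. \tag{3.2}$$
This is a polynomial map of degree at most $D+2$ in at most $2r+d$ variables.

**Lemma 3.2.** *If some solution satisfies (1.1), then for some box a value of (3.2) satisfies (3.1).*

*Proof.* Take $t,x',s'$ from Lemma 3.1. Write $x'=y+\bar x$ with $y\in V_0$ and $\bar x\in V_1$. Then $\bar s:=\Pi s'=\bar A\bar x+g$, so $\|g\|\le34R$.

In each second-order factor take $\theta_j=(s'_0-x'_0)/(s'_0+x'_0)\in[-1,1]$, or $\theta_j=0$ if the denominator vanishes. Complementarity gives $(\bar x+\bar s)+\Theta(\bar x-\bar s)=0$, that is,
$$\bar x=(I+\bar A)^{-1}(I+\Theta C)^{-1}(\Theta-I)g .$$

Choose a box containing $\theta$. For complex $\zeta$ with $|\zeta|\le2$, the choice of intervals gives $|\theta^0_j+\zeta(\theta_j-\theta_j^0)|\le1+\gamma$. Hence
$$\zeta\mapsto\big(I+(\Theta^0+\zeta(\Theta-\Theta^0))C\big)^{-1}$$
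is holomorphic on this disc and has norm at most $1/\gamma$ there. The sum in (3.2) is its Taylor polynomial of degree $D$, evaluated at $\zeta=1$. By Cauchy's estimates, the sum differs from $(I+\Theta C)^{-1}$ by at most $2^{-D}/\gamma$. Since $\|(I+\bar A)^{-1}\|\le1$, we obtain
$$\|x(\theta,y,t)-x'\|\le68R\,2^{-D}/\gamma\le\sqrt\sigma R .$$
Lemma 3.1 completes the proof. ∎

### 3.3. Complexity

> **Algorithm 1.**
> Compute $H$, $A$ and $C$.
> **for** each box:
> &emsp; substitute (3.2) into (3.1) and apply Lemma 2.2;
> &emsp; **if** a point is found, return $(x+\eta e,\,Mx+q+\eta e)$.
> **end for**
> Report that no solution satisfies (1.1).

**Theorem 3.3.** *On products of second-order cones, for rational data of index $d$, Algorithm 1 performs the Task in time $(rL)^{O(r+d)}N^{O(1)}$.*

*Proof.* A returned pair is an $\epsilon$-solution, and a negative report is correct by Lemma 3.2.

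There are at most $(2J+2)^r$ boxes. For each box, the coefficients of (3.2) are computed by recursion on $l$. There are $L^{O(r+d)}$ of them. With a common denominator, their bit length is polynomial in $N$. After substitution, (3.1) consists of $2r+1$ strict polynomial inequalities of degree $O(L)$ in at most $2r+d$ variables. Lemma 2.2 gives the bound. ∎

Some restriction on the index is needed.

**Proposition 3.4.** *Suppose that, on products of second-order cones, the Task can be performed for arbitrary $M$ in time $f(r)L^{g(r)}N^{O(1)}$, with $f$ and $g$ computable. Then FPT = W[1].*

*Proof.* Take a vector $k$-SUM instance $(v_{ji})$ from Lemma 2.3(i), and let $\Delta=\operatorname{diag}(1,\dots,m)$. The variables and their slacks are as follows:

- for $j=1,\dots,k$, a scalar $\lambda_j\ge0$ with slack $0$;
- for $j=1,\dots,k$, a block $x^j\in\mathcal L^{m+1}$ with slack $(\lambda_j,-\Delta\bar x^j)$;
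- one more second-order block $x^0$ with slack $(0,\ell)$.

Here $\ell$ lists the numbers $x^j_0-1$ and $\sum_{i\ge1}x^j_i-1$ for $j=1,\dots,k$, and the entries of $\sum_{j,i\ge1}x^j_iv_{ji}$.

A choice $(i_j)$ with sum zero gives a solution: let $x_0^j=1$, let $\bar x^j$ be the $i_j$-th unit vector, and put $\lambda_j=i_j$ and $x^0=0$.

Conversely, an $\epsilon$-solution with $\epsilon$ small has $\|\ell\|_2=O(\epsilon)$. For each $j$ it follows that
$$\|\bar x^j\|_2\le1+O(\epsilon),\qquad\|\Delta\bar x^j\|_2\le\lambda_j+O(\epsilon),\qquad x^j_0\lambda_j-(\bar x^j)^T\Delta\bar x^j=O(\epsilon).$$
Thus $\lambda_j=O(m)$ and $\|(\Delta-\lambda_jI)\bar x^j\|_2^2=O(m^2\epsilon)$. Let $i_j\in\{1,\dots,m\}$ be nearest to $\lambda_j$, so that $|i-\lambda_j|\ge\frac12$ for the other indices $i$. The entries of $\bar x^j$ sum to $1+O(\epsilon)$. Hence $\bar x^j$ is within $O(m^2\sqrt\epsilon)$ of the $i_j$-th unit vector in the 1-norm. The integer vector $\sum_jv_{ji_j}$ then has entries $O(km^3\sqrt\epsilon)$. It vanishes if $\epsilon$ is a small constant times $k^{-2}m^{-6}$.

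All data are polynomially bounded, so after normalization $L=O(\log N)$. The rank is $3k+2$. Since $(\log N)^{g}\le g!\,N$ for integers $g\ge0$, the assumed algorithm detects cliques in fixed-parameter time. ∎

## 4. Lower bounds for index one

### 4.1. One-parameter families

A *family* on $V$ consists of a $\sigma$-strongly monotone map $A$, vectors $q,b,c\in V$ and a number $c_0$, all rational. Let $x(t)$ solve SCLCP$(A,q+tb)$. The *response* of the family is the continuous function
$$F(t)=\langle c,x(t)\rangle+c_0,\qquad0\le t\le1 .$$
Let $\Gamma\ge1$ be an integer bound for $1/\sigma$, $\|A\|$, $\|q\|$, $\|b\|$, $\|c\|$ and $|c_0|$. When we say that a family is constructed in polynomial time, this includes $\Gamma$.

To a family we attach an SCLCP on $V\times\mathbb R^3$, with variables $(x,t,u,v)$:
$$s=Ax+q+tb,\qquad s_t=\langle c,x\rangle+c_0+v,\qquad s_u=1-t,\qquad s_v=1. \tag{4.1}$$

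**Lemma 4.1.** *Problem (4.1) has index at most one and satisfies the IPC. Its linear map has norm at most $5\Gamma$. Moreover:*

(i) *If $F(t)\ge0$ for some $t$, there is a solution with all eigenvalues at most $4\Gamma^3$.*

(ii) *If $F\le-1$ on $[0,1]$, there is no $\epsilon$-solution for $\epsilon=1/(100\Gamma^4)$.*

(iii) *If $F$ has strictly alternating signs at $t_0<\dots<t_p$, the solution set has at least $p$ connected components.*

*Proof.* On the hyperplane $t=0$, the quadratic form of (4.1) equals $\langle x,Ax\rangle\ge0$. So the index is at most one. The norm bound is clear. For the IPC, take $t=\frac12$, $u=1$, a strictly feasible $x$ from Lemma 2.1, and a large $v$.

Every solution has $v=0$, $t\in[0,1]$, $x=x(t)$, $F(t)\ge0$ and $tF(t)=0$. Conversely, every such $t$ gives a solution with $u=0$. In (iii), each interval $(t_{i-1},t_i)$ therefore contains the $t$-coordinate of a solution, whereas no solution has $t=t_i$ with $i\ge1$. This proves (iii).

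In (i), either $F(0)\ge0$ or $F$ has a zero. In both cases there is a solution, and its size is bounded by using $\|x(t)\|\le2\Gamma^2$.

In (ii), an $\epsilon$-solution has $t\le1+\epsilon$ and $v\le2\epsilon$. Put $t'=\min\{t,1\}$. Then $(x,s)$ is a $2\Gamma\epsilon$-solution of SCLCP$(A,q+t'b)$. By Lemma 2.1,
$$0\le s_t\le F(t')+\Gamma\big(2\Gamma^2\epsilon+\Gamma\sqrt{2\epsilon}\big)+3\epsilon<0,$$
a contradiction. ∎

After normalization with $\rho=5\Gamma^3$, any algorithm for the Task distinguishes case (i) from case (ii). It must return a pair in the first case, and it cannot do so in the second. It remains to construct families whose responses encode hard problems.

### 4.2. Second-order cones

One cone of rank two can evaluate polynomials of any degree.

**Lemma 4.2.** *Let $\delta=1/(m+3)$. For an input $y\in\mathbb R$, consider the problem on $\mathcal L^{m+1}$ given by*
$$s_0=x_0+1-2\delta(y+1),\qquad s_1=x_1-1,\qquad s_i=x_i-\delta x_{i-1}\quad(2\le i\le m). \tag{4.2}$$
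*Its linear map is $\frac12$-strongly monotone. There is a function $\chi$ on $[-1,m+2]$, whose range contains this interval, with $|\chi(z)-z|\le\frac14$ and with the following property. If $y=\chi(z)$, the solution has $x_i=\delta^{2i-1}(z+1)^i$ for $1\le i\le m$.*

*Proof.* The linear map differs from the identity by a map of norm at most $\delta$.

For $w\in[0,1]$, let $a=(1,\delta w,\dots,(\delta w)^{m-1})$ and $\varrho(w)=\|a\|_2$. Then $1\le\varrho(w)\le1+\delta^2$. The vectors
$$x=w\,(\varrho(w),a),\qquad s=(1-w)(\varrho(w),-a)$$
lie in the cone, are orthogonal, and satisfy the last $m$ equations of (4.2). The first equation holds exactly when $\delta(y+1)=\psi(w)$, where $\psi(w)=\frac12+(w-\frac12)\varrho(w)$. The function $\psi$ is continuous, with $\psi(0)=0$, $\psi(1)\ge1$ and $|\psi(w)-w|\le\delta^2$. Now put $w=\delta(z+1)$ and $\chi(z)=\psi(w)/\delta-1$. ∎

We call $z$ the *state* of the block. For every polynomial $P$ of degree at most $m$, expansion in powers of $z+1$ gives an affine function $\tilde P$ such that $\tilde P(x)=P(z)$ in state $z$.

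**Lemma 4.3.** *From a $k$-SUM instance $(a_{ji})$ one can construct in polynomial time a family on the cone $(\mathcal L^{m+1})^k\times\mathbb R_+^{2k+2}$ with the following properties. If the instance is solvable, then $\max F\ge1$. Otherwise $\max F\le-1$. If all $a_{ji}$ are zero, then $F$ has strictly alternating signs at $2m^k-1$ points.*

*Proof.* Let $P_j$ be the polynomial of degree less than $m$ with $P_j(i)=a_{ji}$ for $i=1,\dots,m$. Let $\Lambda\ge1$ be an integer of polynomial bit length that bounds all $|P_j'|$ on $[-1,m+2]$. Put
$$W(z)=2^{m+1}k\Lambda(m+2)\prod_{i=1}^m(z-i).$$
If $i\in\{1,\dots,m\}$ is nearest to $z$, the other factors of the product have absolute value at least $\frac12$. Therefore
$$|W(z)|\le m+2\quad\Longrightarrow\quad|z-i|\le\frac1{4k\Lambda}\ \text{ and }\ |P_j(z)-a_{ji}|\le\frac1{4k}. \tag{4.3}$$
Also, $W(i-\frac12)$ and $W(i+\frac12)$ have opposite signs and absolute values at least $m+2$.

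*The construction.* Take blocks $x^1,\dots,x^k$ of the form (4.2), with inputs $y_1,\dots,y_k$, where
$$y_1=(m+1)t,\qquad y_{j+1}=\tilde W(x^j)\quad(1\le j\le k).$$
A scalar block $s=x-y$ has the solution $x=\max\{y,0\}$. We append $2k+2$ scalar blocks so that the sum of their solutions is
$$\Phi=\sum_{j=2}^{k+1}\operatorname{dist}(y_j,[0,m+1])+\Big|\sum_{j=1}^k\tilde P_j(x^j)\Big| .$$
The response is $F=2-4\Phi$.

*Strong monotonicity.* The linear map is block lower triangular, with $\frac12$-strongly monotone diagonal blocks. Let $B\ge1$ be an integer bound for the norms of the other blocks, and put $\alpha=1/(8B)$. Multiply the right-hand side of the $j$-th block equation by $\alpha^{2j}$. This does not change the solution $x$. With $u^j=\alpha^jx^j$, the new quadratic form is at least
$$\tfrac12\sum_j\|u^j\|^2-B\sum_{i<j}\alpha^{j-i}\|u^i\|\|u^j\|\ge\tfrac14\sum_j\|u^j\|^2 .$$
So the scaled map is strongly monotone, and $\log\Gamma$ is polynomially bounded.

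*Solvable instances.* Suppose that $\sum_ja_{ji_j}=0$. Start from $y_{k+1}=0$ and work backwards. Given $y_{j+1}\in[0,m+1]$, choose $z_j\in[i_j-\frac12,i_j+\frac12]$ with $W(z_j)=y_{j+1}$. Then put $y_j=\chi(z_j)$, which lies in $[0,m+1]$. For $t=y_1/(m+1)$, uniqueness shows that block $j$ is in state $z_j$. By (4.3), $\Phi\le\frac14$, so $F(t)\ge1$.

*The converse.* Suppose that $F(t)>-1$, that is, $\Phi<\frac34$. Then all $y_j$ lie in $[-1,m+2]$. Each block is thus in a state $z_j$ with $|W(z_j)|\le m+2$. By (4.3), the nearest integers $i_j$ satisfy $|\sum_ja_{ji_j}|<1$. So the instance is solvable.

Finally, $z_j$ is an affine function of $x^j_1$, and it is within $\frac14$ of $i_j$. Hence the tuple $(i_j)$ is locally constant on $\{F>-1\}$. If all $a_{ji}$ vanish, each of the $m^k$ tuples occurs at a point where $F\ge1$. Between two such points, $F$ must drop to $-1$ or below. ∎

### 4.3. The semidefinite cone

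A *circuit* with $G$ gates and input $t$ computes, for $g=1,\dots,G$,
$$a_g=\ell_g(t,p_1,\dots,p_{g-1}),\qquad a_g'=\ell'_g(t,p_1,\dots,p_{g-1}),\qquad p_g=a_ga'_g,$$
where $\ell_g,\ell'_g$ are rational affine functions. Its *output* is $a_G$. For an integer $B\ge1$, the circuit is *$B$-bounded* if two conditions hold:

- the absolute values of the coefficients of each affine function sum to at most $B$;
- $|a_g|,|a'_g|\le B$ for all $g$ and all $t\in[0,1]$.

We shall obtain all the products $p_g$ as entries of one matrix $U^TU$. The idea that a matrix product contains almost quadratically many independent scalar products comes from fast matrix multiplication [7, 17]. We use the graph of Ruzsa and Szemerédi [16], which we now recall.

Let $r\ge6$ and $m=\lfloor r/6\rfloor$. Behrend's construction [5] gives, in time polynomial in $m$, a set $E\subseteq\{1,\dots,m\}$ without three-term arithmetic progressions and with $|E|\ge m\exp(-O(\sqrt{\log m}))$. Take disjoint sets $I_0,I_1,I_2$ of sizes $r-5m$, $2m$ and $3m$, each numbered from $1$. Consider the triangles
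$$(i,\ i+h,\ i+2h)\in I_0\times I_1\times I_2,\qquad 1\le i\le m,\ h\in E .$$
They are edge-disjoint. Their union contains no other triangle, since $h_1+h_2=2h_3$ in $E$ forces $h_1=h_2=h_3$. Their number is
$$G(r):=m|E|\ge r^2\exp\big(-O(\sqrt{\log r})\big).$$

**Lemma 4.4.** *From a $B$-bounded circuit with $G\le G(r)$ gates one can construct, in time polynomial in $r$ and the length of the circuit, a family on $\mathbb S^r$ whose response differs from the output by at most $\frac1{50}$ on $[0,1]$.*

*Proof.* Assign distinct triangles $(i_g,j_g,j'_g)$ to the gates. By an *edge* we mean an edge of one of these triangles. Put
$$\eta=\frac{(4B^2)^{-G}}{100},\qquad\delta=\frac{\eta}{8B^2r},\qquad\kappa=(50r\delta^{-G})^2 .$$
These numbers have polynomial bit length. Let $\beta_{gh},\beta'_{gh}$ be the coefficients of $p_h$ in $\ell_g,\ell'_g$, and define
$$z_h=\sum_{g>h}\delta^{2(g-h)}(\beta_{gh}a_g+\beta'_{gh}a'_g). \tag{4.4}$$

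*Step 1: the family.* For $X\in\mathbb S^r$, read off
$$a_g=\delta^{-g}X_{i_gj_g},\qquad a'_g=\delta^{-g}X_{i_gj'_g},\qquad p_g=\delta^{-2g}X_{j_gj'_g}.$$
Let $T_t(X)$ be the symmetric matrix with the following entries, and zeros elsewhere:

- $\delta^g(a_g-\ell_g(t,p))$ at $(i_g,j_g)$;
- $\delta^g(a'_g-\ell'_g(t,p))$ at $(i_g,j'_g)$;
- $z_g$ at $(j_g,j'_g)$;
- $\delta$ at $(j,j)$, for $j\in I_1\cup I_2$.

This matrix is affine in $(t,X)$. Let $T$ be its linear part in $X$. By (4.4), the terms containing $p_h$ cancel in the quadratic form, and so
$$\langle X,TX\rangle=2\sum_g\delta^{2g}(a_g^2+a_g'^2). \tag{4.5}$$

Let $\Pi$ be the projector that keeps the entries having at least one index in $I_0$ and not lying on an edge. Let $X^0$ be the diagonal matrix with ones on $I_0$ and zeros elsewhere. Our family is
$$S=T_t(X)+\kappa(\Pi X-X^0)+\kappa^{-1}X, \tag{4.6}$$
with response $\delta^{-G}X_{i_Gj_G}$. By (4.5), it is $\kappa^{-1}$-strongly monotone.

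*Step 2: a perturbed run of the circuit.* Fix $t\in[0,1]$. For $(\xi,\xi')\in[-\eta,\eta]^{2G}$, run the circuit with $a_g=\ell_g+\xi_g$, $a'_g=\ell'_g+\xi'_g$ and $p_g=a_ga'_g$. Let $\tau_g$ be the largest deviation of $a_h,a'_h$, $h\le g$, from the exact run, with $\tau_0=0$. While $\tau_{g-1}\le1$, we have $\tau_g\le\eta+3B^2\tau_{g-1}$. By induction,
$$\tau_g\le(4B^2)^g\eta\le\tfrac1{100}.$$
In particular $|a_g|,|a'_g|\le2B$, and (4.4) gives $|z_g|\le8B^2\delta^2\le\delta/r$.

The numbers $-\delta a_g-z_ga'_g$ and $-\delta a'_g-z_ga_g$ depend continuously on $(\xi,\xi')$ and have absolute value at most $4B\delta\le\eta$. By Brouwer's fixed point theorem, some perturbed run satisfies
$$a_g-\ell_g=-\delta a_g-z_ga'_g,\qquad a'_g-\ell'_g=-\delta a'_g-z_ga_g\qquad(1\le g\le G). \tag{4.7}$$
From now on $a_g,a'_g,p_g,z_g$ denote the values in this run.

*Step 3: a complementary pair.* Let $U$ be the $I_0\times(I_1\cup I_2)$ matrix with $\delta^ga_g$ at $(i_g,j_g)$, $\delta^ga'_g$ at $(i_g,j'_g)$, and zeros elsewhere. Let $Z$ be the symmetric matrix on $I_1\cup I_2$ with diagonal entries $\delta$, with $z_g$ at $(j_g,j'_g)$, and zeros elsewhere. It is diagonally dominant, hence positive semidefinite. Define
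$$X^*=\begin{pmatrix}I&U\\U^T&U^TU\end{pmatrix},\qquad S^*=\begin{pmatrix}UZU^T&-UZ\\-ZU^T&Z\end{pmatrix}.$$
Both matrices are positive semidefinite, and $X^*S^*=0$. The Frobenius norm of $U$ and the spectral norm of $Z$ are at most $1$. Hence the traces of $X^*$ and $S^*$, and so their norms, are at most $r$.

Each edge lies in only one triangle. Therefore
$$(U^TU)_{j_gj'_g}=\delta^{2g}p_g,\qquad(UZ)_{i_gj_g}=\delta^g(\delta a_g+z_ga'_g),\qquad(UZ)_{i_gj'_g}=\delta^g(\delta a'_g+z_ga_g).$$
Together with (4.7), this shows that
$$S^*=T_t(X^*)+\Pi S^*,\qquad\Pi X^*=X^0 .$$

*Step 4: comparison.* Let $(X,S)$ solve (4.6), and put $Y=X-X^*$. By (2.1) and (4.5),
$$0\ge\langle Y,TY\rangle+\big(\kappa\|\Pi Y\|^2-\langle\Pi Y,S^*\rangle\big)+\kappa^{-1}\langle Y,Y+X^*\rangle\ge2Y_{i_Gj_G}^2-\frac{r^2}{2\kappa}.$$
Thus the response differs from $a_G$ by at most $r\delta^{-G}/(2\sqrt\kappa)=\frac1{100}$. By Step 2, $a_G$ is within $\frac1{100}$ of the exact output. ∎

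**Lemma 4.5.** *There is an absolute constant $B$ with the following property. From a 3-CNF formula of size $\nu$ one can construct in polynomial time a $B$-bounded circuit with $O(\nu)$ gates. If the formula is satisfiable, the output is at least $\frac9{10}$ for some $t\in[0,1]$. Otherwise it is at most $\frac12$ for all $t\in[0,1]$.*

*Proof.* Let $\varphi$ be the third iterate of $y\mapsto4y(1-y)$. Then $\varphi(\sin^2\theta)=\sin^28\theta$. So $\varphi$ maps $[0,1]$ into itself, and it maps each of $[0,0.1]$ and $[0.9,1]$ onto $[0,1]$. Put $y_1=t$ and $y_{i+1}=\varphi(y_i)$. Choosing preimages backwards, we find for every $0$–$1$ assignment a $t$ such that each $y_i$ is within $0.1$ of the $i$-th truth value.

By the Weierstrass theorem there is a fixed rational polynomial $h$, mapping $[0,1]$ into itself, with $h\le\frac12$ on $[0,0.75]$ and $h\ge0.9$ on $[0.81,1]$. Evaluate the formula with literals $y_i$ and $1-y_i$, using
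$$\mathrm{AND}(\alpha,\beta)=h(\alpha\beta),\qquad\mathrm{OR}(\alpha,\beta)=h\big(1-(1-\alpha)(1-\beta)\big).$$

At the $t$ chosen for an assignment, induction shows that every true subformula has value at least $0.9$. For arbitrary $t$, declare variable $i$ true when $y_i>\frac12$. Induction shows that every subformula with value above $\frac12$ is then true.

Each of $\varphi$, AND and OR is a fixed polynomial evaluated on arguments in $[0,1]$. It needs a fixed number of gates, the last of which multiplies the result by $1$. All coefficients and values are therefore bounded by an absolute constant. ∎

### 4.4. Complexity

We can now prove the main results.

**Theorem 4.6.** *Consider rational problems on products of second-order cones that have index at most one and satisfy the IPC.*

(i) *Unless FPT = W[1], the Task cannot be performed on them in time $f(r)N^{O(1)}$ for any computable $f$.*

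(ii) *Under ETH there are $c>0$ and $r_0$ such that, for every fixed $r\ge r_0$, the Task cannot be performed on those of rank at most $r$ in time $O(N^{cr})$. In particular, the exponent of $rL$ in Theorem 3.3 cannot be replaced by $o(r)$ for $d=1$.*

(iii) *For all $k\ge1$ and $m\ge2$, one of them has rank $4k+5$, dimension $k(m+3)+5$, and a solution set with at least $m^k$ connected components.*

*Proof.* Lemmas 4.3 and 4.1 reduce $k$-SUM in polynomial time to the Task on such problems, with rank $4k+5$. Part (i) follows from Lemma 2.3(i). Part (iii) follows from the last assertions of Lemmas 4.3 and 4.1, since $2m^k-2\ge m^k$.

For (ii), let $r\ge16$ and $k=\lfloor(r-5)/4\rfloor\ge r/8$. By Lemma 2.3(ii), a formula of size $\nu$ yields an instance whose length and construction time are $O(2^{c_1\nu/r}\nu^{c_1})$, with $c_1$ absolute. An $O(N^{cr})$ algorithm would decide satisfiability in time $2^{c_1(c+1/r)\nu}$ times a polynomial in $\nu$. This contradicts ETH when $c_1(c+1/r_0)<\gamma_0$. The last assertion of (ii) follows because $L=O(N)$. ∎

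**Theorem 4.7.** *On $\mathbb S^r$, $r\ge2$, the Task can be performed for all rational data in time $2^{O(r^2\log r)}N^{O(1)}$. For problems on $\mathbb S^r$ that have index at most one and satisfy the IPC, the following hold.*

(i) *Under ETH, the Task cannot be performed on them in time $2^{O(r^{2-\gamma})}N^{O(1)}$ for any $\gamma>0$.*

(ii) *For all large $r$, one of them has a solution set with at least $2^{\,r^2\exp(-O(\sqrt{\log r}))}$ connected components.*

*Proof.* A solution satisfying (1.1) also satisfies (3.1), with $\eta=\epsilon/(16r)$. By Sylvester's criterion, (3.1) consists of $2r+1$ strict polynomial inequalities of degree at most $r$ in $r(r+1)/2$ variables. Lemma 2.2 gives the upper bound.

For the lower bounds, we first move normalized problems from $\mathbb S^{r-3}\times\mathbb R^3$ to $\mathbb S^r$. Regard the former as a subalgebra of block diagonal matrices, and extend $M$ by the identity on its orthogonal complement. The index, the IPC and the bound $\|M\|\le1$ are preserved, and old solutions remain solutions.

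Let $(x,s)$ be an $\epsilon$-solution of the extended problem. Let $x',s'$ be its block diagonal parts, and put $x''=x-x'$. Then $x',s'$ are positive semidefinite, their residual is at most $\epsilon$, and
$$0\le\langle x',s'\rangle\le\epsilon-\|x''\|^2+\epsilon\|x''\|\le2\epsilon .$$
So $(x',s')$ is a $2\epsilon$-solution of the original problem. Taking $\epsilon=0$ shows that the solution set is unchanged.

(i) Apply Lemma 4.5 to a formula of size $\nu$. The circuit has at most $G(r-3)$ gates for some $r=\nu^{1/2+o(1)}$. Take the family of Lemma 4.4 on $\mathbb S^{r-3}$, and replace its response $F$ by $10F-7$. Then case (i) of Lemma 4.1 holds if the formula is satisfiable, and case (ii) holds otherwise. The assumed algorithm would decide satisfiability in time $2^{o(\nu)}$, contrary to ETH.

(ii) Let $G=G(r-3)$, and take the $4$-bounded circuit whose output is the $(G-1)$-th iterate of $y\mapsto4y(1-y)$. At $t=\sin^2(i\pi/2^G)$, $0\le i\le2^{G-1}$, the output is alternately $0$ and $1$. By Lemma 4.4, $10F-7$ has strictly alternating signs at these points. Lemma 4.1(iii) gives at least $2^{G-1}$ components. ∎

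On the orthant, by comparison, the solution set is a union of at most $2^r$ convex polyhedra, whatever $M$ is.
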